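# Deterministic sketch-and-project methods for tensor linear systems with spectral outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an adaptive sketch-and-project method for tensor linear systems under the t-product. It selects different sketches in different Fourier subsystems, has real iterates and uses no randomness. Conjugate gradients pays one product with the whole matrix for each large outlying eigenvalue. Up to a logarithm, the new method pays one product with a single block of columns. As a result, a positive definite system of order $n$ with $k$ such outliers and remaining condition number $\kappa$ is solved deterministically in $O(\mathrm{nnz}\cdot\sqrt\kappa\log(1/\varepsilon)+nk^2\log^2n)$ operations. For dense matrices, a bound of this form was known only for randomized methods. For general systems, the $k$ extra passes of Krylov methods are reduced to $\sqrt{\kappa k}$, up to logarithms. We also determine, up to a logarithm, what is lost by using the same block in all Fourier subsystems. The loss is polynomial, even for randomized algorithms.

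## 1. Introduction

We are concerned with the consistent tensor linear system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1.1}$$

where $\mathcal A\in\mathbb R^{m\times n\times l}$, $\mathcal X\in\mathbb R^{n\times p\times l}$, $\mathcal B\in\mathbb R^{m\times p\times l}$, and $*$ is the t-product of Kilmer and Martin [1]. A Fourier transform along the third mode splits (1.1) into $l$ matrix subsystems. Ordinary linear systems are the case $l=1$.

Ma and Molitor [2] solved (1.1) by a randomized Kaczmarz method. Tang, Yu, Zhang and Li [3] then carried the sketch-and-project framework [4] and its adaptive rules [5] over to tensors, obtaining the TSP and ATSP methods. They observed that the usual sketching tensors impose one index on all subsystems, and suggested that different indices could do better. Of their two remedies, one is hard to combine with adaptive sampling, and the other was given without a convergence proof. This leaves open what adaptive selection in each subsystem can achieve, and whether a common index could achieve it too.

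We study these questions for systems with $k$ large outlying eigenvalues or singular values, since this is where sketch-and-project is known to beat Krylov methods. Consider a dense positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\kappa=\lambda_{k+1}/\lambda_n$. The conjugate gradient (CG) method takes $O(n^2k+n^2\sqrt\kappa\log(1/\varepsilon))$ operations [6]. Dereziński and Yang [7] showed that randomized block methods avoid the term $n^2k$. Dereziński, LeJeune, Needell and Rebrova [8] obtained $\tilde O(n^2\sqrt\kappa\log(1/\varepsilon))$ for $k=O(\sqrt n)$, and for larger $k$ with fast matrix multiplication. They put this forward as a separation between stochastic and deterministic iterative solvers. The later methods [9, 10, 11] are also randomized.

We show that adaptive selection can take the place of randomness. Our results are as follows.

1. For any set of $q$ sketches, a parameter-free deterministic method converges in $O(q\sqrt\kappa\log(1/\varepsilon)+k\log(\lambda_1/\lambda_{k+1}))$ iterations, where the eigenvalues are those of the sketched Gram matrix. Each iteration uses two blocks (Theorem 3.1).

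2. A positive definite subsystem is solved deterministically in
$$O\big(\mathrm{nnz}\cdot\sqrt\kappa\log(1/\varepsilon)+nk^2\log^2n\big)$$
operations, however large the outliers are (Theorem 6.1). For positive definite systems and classical matrix multiplication, this removes the gap in terms of $\kappa$ on which the separation in [8] rests.

3. A general subsystem with $\kappa=\sigma_{k+1}/\sigma_n\le k$ is solved deterministically in $\tilde O(\mathrm{nnz}\cdot\sqrt{\kappa k}+(m+n)k^2)$ operations. The Krylov bound is $\tilde O(\mathrm{nnz}\cdot k)$ (Theorem 6.2).

4. For bounded $\kappa$, the optimal number of block products is $\tilde\Theta(q+k)$ with different indices and $\tilde\Theta(q+k\min\{l,q\})$ with a common index (Theorem 5.1).

To our knowledge, the first three results are new already for matrices.

Several ingredients have earlier sources. Growing sketches built from residuals appear in [12], and retained constraints in [10]. Splitting the residual into local search directions is the idea of multipreconditioned CG [13] and its adaptive form [14], although those methods visit every block in every iteration. Our weights are those of residual smoothing [15]. We apply the accumulated residual one block at a time, in the manner of error feedback [16], where semi-greedy acceleration [17] uses a random coordinate. Bounding greedy pivots by a determinant is familiar from [18], and charging failed steps to a spectral potential is the "smooth until proven guilty" principle of [19].

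Section 2 fixes the notation. Section 3 presents the method and its convergence. Section 4 treats general systems without Gram matrices, and Section 5 compares common and different indices. Section 6 gives the operation counts, and Section 7 concludes.

## 2. Notation and preliminaries

We work in exact arithmetic. The norm $\|\cdot\|$ is Euclidean, $\|y\|_G^2=y^HGy$, and eigenvalues and singular values are in decreasing order. As in [3], $\mathbb K_l^{m\times n}$ denotes the real $m\times n\times l$ tensors. The lateral slices of $\mathcal B$ can be treated one at a time, so we take $p=1$.

Let $\widehat{\mathcal A}_{(f)}$, $f=1,\dots,l$, be the frontal slices of $\mathrm{fft}(\mathcal A,[\,],3)$. Then (1.1) means $\widehat{\mathcal A}_{(f)}\widehat{\mathcal X}_{(f)}=\widehat{\mathcal B}_{(f)}$ for all $f$. The real matrix of the map $\mathcal X\mapsto\mathcal A*\mathcal X$ is denoted by $\mathrm{bcirc}(\mathcal A)$. For square $\mathcal A$, it is unitarily similar to the direct sum of the $\widehat{\mathcal A}_{(f)}$.

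**Definition 2.1** (see [3]). A tensor $\mathcal Q\in\mathbb K_l^{n\times n}$ is T-symmetric T-positive definite (T-SPD) if every $\widehat{\mathcal Q}_{(f)}$ is Hermitian positive definite. In that case
$$\|\mathcal X\|_{F(\mathcal Q)}^2=\frac1l\sum_{f=1}^l\|\widehat{\mathcal X}_{(f)}\|^2_{\widehat{\mathcal Q}_{(f)}}.$$

**Remark 2.1.** A tensor is real exactly when its first Fourier slice is real and slices $f$ and $l+2-f$ are conjugate for $f\ge2$. We therefore solve only the subsystems $f\le l':=\lfloor l/2\rfloor+1$ and obtain the others by conjugation. Our algorithms return real vectors on real data, so the assembled tensor is real whichever indices were chosen. If every subsystem has relative error at most $\varepsilon$, so does the tensor.

Fix a T-SPD tensor $\mathcal Q$ and sketches $\mathcal S_i\in\mathbb K_l^{m\times\tau_i}$, $i=1,\dots,q$. In one subsystem, write $A,b,Q$ and $S=[S_1,\dots,S_q]$ for the Fourier slices, and assume that $S^HA$ and $A$ have the same null space. Put

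$$G=S^HAQ^{-1}A^HS,\qquad c=S^Hb,\qquad x(y)=Q^{-1}A^HSy.\tag{2.1}$$

The matrix $G$ is positive semidefinite of order $N=\sum_i\tau_i$, and $c$ lies in its range. If $Gy^\star=c$, then $x^\star=x(y^\star)$ is the solution of $Ax=b$ of least $Q$-norm. Moreover,

$$\|x(y)-x^\star\|_Q=\|y-y^\star\|_G,\qquad c-Gy=S^H(b-Ax(y)).\tag{2.2}$$

The blocks of $G$ are, up to normalization, the tables precomputed by the fast adaptive methods of [3, 5]. No precomputation is needed when $\mathcal A$ is T-SPD, $\mathcal Q=\mathcal A$, and the sketches partition the lateral slices of the identity. In that case $G=A$ and $x(y)=y$.

Let $P_1,\dots,P_q$ be the coordinate projectors onto the blocks of a partition of $\{1,\dots,N\}$. In (2.1), block $i$ belongs to $S_i$.

**Definition 2.2.** A *block product* with $M\in\mathbb C^{N\times N}$ is a product $Md$ with $d$ supported in one block. A *Galerkin solution* of $My=c$ on a subspace $V$ is a vector $y\in V$ with $c-My\perp V$.

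For $M=G$, the Galerkin solutions are the minimizers of $\|y-y^\star\|_G$ over $V$. If $U$ is a basis of $V$, then $x(y)$ is the sketch-and-project step from zero with sketch $SU$.

**Lemma 2.1.** *If $U$ has $d$ orthonormal columns, then $|\det(U^HMU)|\le\sigma_1(M)\cdots\sigma_d(M)$.*

*Proof.* We have $\sigma_j(U^HMU)\le\sigma_j(M)$ for each $j$. ∎

## 3. The ATSP method with memory

### 3.1. The method

Each iteration adds two directions to the sketch. The first is the largest block of the residual, as in the max-distance rule. The second is a block, taken in cyclic order, of a weighted sum of all residuals so far. We state the iteration for a general matrix $M$, because Section 4 uses it again.

> **Algorithm 1** (one subsystem)
>
> **Input:** $M$, $c$, the projectors $P_1,\dots,P_q$, and a subspace $V_0$.
>
> **for** $t=0,1,2,\dots$
>
> 1. Let $y_t$ be a Galerkin solution on $V_t$, and $r_t=c-My_t$. Stop if $r_t=0$.
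> 2. Choose $i_t$ maximizing $\|P_ir_t\|$. Put $d_t=P_{i_t}r_t$ and $\rho_t=\|d_t\|^2$.
> 3. Put $h_t=\sum_{s=0}^t r_s/\rho_s$, $\;j_t=1+(t\bmod q)$, and $u_t=P_{j_t}h_t$.
> 4. Put $V_{t+1}=V_t+\mathrm{span}\{d_t,u_t\}$.
>
> **end for**

An iteration accesses $M$ only through the block products $Md_t$ and $Mu_t$.

The *ATSP-M method* runs Algorithm 1 with $M=G$ in each subsystem $f\le l'$. It assembles the real iterate $\mathcal X^t$ from the vectors $x(y_t)$ as in Remark 2.1. A subsystem that has stopped keeps its exact solution.

The default start is $V_0=\{0\}$, and then the method has no parameters. In the *$k$-pivot start*, $V_0$ is spanned by the coordinate vectors selected in $k$ steps of the Cholesky factorization of $G$, each step pivoting on the largest remaining diagonal entry.

### 3.2. Convergence

We begin with two lemmas. Define
$$\omega_t=\sum_{s=0}^t\frac1{\rho_s},\qquad \bar y_t=\frac1{\omega_t}\sum_{s=0}^t\frac{y_s}{\rho_s}\in V_t.$$

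**Lemma 3.1.** *For every $M$ for which the Galerkin solutions exist, and every $V_0$,*
$$\|c-M\bar y_t\|^2\le q^2/\omega_t.$$

*Proof.* Fix a block $j$. Cut $0,1,\dots,t$ after each time $s$ with $j_s=j$. This gives consecutive runs $I_1,I_2,\dots$, each of length at most $q$. Put $g_a=\sum_{s\in I_a}P_jr_s/\rho_s$.

Suppose $I_a$ is not the last run, and let $s$ be its final element. Then $g_1+\dots+g_a=u_s$. This vector is supported in block $j$ and belongs to $V_{s'}$ for every $s'>s$. Hence $u_s^HP_jr_{s'}=u_s^Hr_{s'}=0$, and so $g_{a+1}\perp g_1+\dots+g_a$.

The greedy choice gives $\|P_jr_s\|^2\le\rho_s$. By the Pythagorean theorem and the Cauchy–Schwarz inequality,
$$\|P_jh_t\|^2=\sum_a\|g_a\|^2\le q\sum_{s=0}^t\frac{\|P_jr_s\|^2}{\rho_s^2}\le q\,\omega_t.$$
Sum over $j$ and use $c-M\bar y_t=h_t/\omega_t$. ∎

For the rest of this section $M=G$. Let $\lambda_j$ be its eigenvalues, let $\mu$ be the smallest positive one, and fix $0\le k<\operatorname{rank}G$. The *curvature* of iteration $t$ is
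$$\gamma_t=\frac1{\rho_t}\min_{v\in V_t}\|d_t-v\|_G^2.$$
Call the iteration *steep* if $\gamma_t>2\lambda_{k+1}$, and *flat* otherwise.

**Lemma 3.2.** *The number of steep iterations is at most*
$$F_k=\begin{cases}\sum_{j=1}^k\log_2(\lambda_j/\lambda_{k+1})&\text{for the default start},\\[2pt] k\log_2N&\text{for the $k$-pivot start.}\end{cases}$$

*Proof.* The vectors $d_t$ are mutually orthogonal. Indeed, let $s<t$. If $i_s\ne i_t$, their supports are disjoint. If $i_s=i_t$, then $d_s^Hd_t=d_s^Hr_t=0$, because $d_s\in V_t$.

Take any $F$ steep iterations, and let $U$ have the corresponding columns $d_t/\|d_t\|$ in chronological order. The Gram determinant $\det(U^HGU)$ is the product of the squared $G$-distances of the columns from the spans of their predecessors. The predecessors of $d_t/\|d_t\|$ lie in $V_t$, so its factor is at least $\gamma_t$. By Lemma 2.1,
$$(2\lambda_{k+1})^F\le\prod_{j=1}^F\lambda_j\le\lambda_{k+1}^F\prod_{j=1}^k\frac{\lambda_j}{\lambda_{k+1}}.$$
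This proves the first bound.

For the second, let $\pi_1,\dots,\pi_k$ be the Cholesky pivots. Before step $j$, the remaining matrix is positive semidefinite and differs from $G$ by a matrix of rank $j-1$. Its largest eigenvalue, and hence its trace, is at least $\lambda_j$. Thus $\pi_j\ge\lambda_j/N$.

Every $r_t$ vanishes at the pivot coordinates, and so does every $d_t$. We may therefore place the $k$ pivot coordinate vectors in front of the columns of $U$ and keep them orthonormal. The same argument gives
$$N^{-k}\Big(\prod_{j=1}^k\lambda_j\Big)(2\lambda_{k+1})^F\le\prod_{j=1}^{k+F}\lambda_j\le\Big(\prod_{j=1}^k\lambda_j\Big)\lambda_{k+1}^F.$$
Hence $2^F\le N^k$. ∎

**Theorem 3.1.** *Let $\kappa_k=\lambda_{k+1}/\mu$ and $0<\varepsilon<1$. Then $\|x(y_T)-x^\star\|_Q\le\varepsilon\|x^\star\|_Q$ whenever*

$$T\ \ge\ F_k+\big\lceil4q\sqrt{\kappa_k}\,\big\rceil\big\lceil\ln(1/\varepsilon)\big\rceil.\tag{3.1}$$

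*If (3.1) holds in every subsystem, each with its own $k$, then the real ATSP-M iterate satisfies*
$$\|\mathcal X^T-\mathcal X^\star\|_{F(\mathcal Q)}\le\varepsilon\|\mathcal X^\star\|_{F(\mathcal Q)},$$
*where $\mathcal X^\star$ is the solution of (1.1) of least $F(\mathcal Q)$-norm.*

*Proof.* We may assume that the algorithm has not stopped. Put $E_t=\|y_t-y^\star\|_G^2$. This sequence is nonincreasing, and $E_0\le\|y^\star\|_G^2$. Since $\bar y_t\in V_t$, Lemma 3.1 gives

$$E_t\le\|\bar y_t-y^\star\|_G^2\le\frac{\|c-G\bar y_t\|^2}{\mu}\le\frac{q^2}{\mu\,\omega_t}.\tag{3.2}$$

Let $w=d_t-v$ attain the minimum in the definition of $\gamma_t$. Then $w\in V_{t+1}$ and $w^HG(y^\star-y_t)=w^Hr_t=\rho_t$. In particular $\gamma_t>0$, and a line search along $w$ gives

$$E_t-E_{t+1}\ge\frac{\rho_t^2}{\|w\|_G^2}=\frac{\rho_t}{\gamma_t}.\tag{3.3}$$

Let $\nu=\lceil4q\sqrt{\kappa_k}\rceil$, and suppose that the iterations $s,\dots,t$ include at least $\nu$ flat ones. By (3.3), the values $\rho$ of these flat iterations sum to at most $2\lambda_{k+1}E_s$. The Cauchy–Schwarz inequality then gives $\omega_t\ge\nu^2/(2\lambda_{k+1}E_s)$. Substituting in (3.2),
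$$E_{t+1}\le E_t\le\frac{2q^2\kappa_k}{\nu^2}E_s\le\frac{E_s}8.$$

By Lemma 3.2 and (3.1), the first $T$ iterations split into $\lceil\ln(1/\varepsilon)\rceil$ consecutive intervals of this kind. As $8>e^2$, we obtain $E_T\le\varepsilon^2E_0$. The assertions follow from (2.2) and Remark 2.1. ∎

**Remark 3.1.** With the default start, (3.1) holds for all $k$ at once. For $q=1$ the method is CG. For general $q$, a CG iteration takes $q$ block products, so the bound of [6] amounts to $O(qk+q\sqrt{\kappa_k}\log(2/\varepsilon))$ of them. In (3.1), the outlier term does not carry the factor $q$.

## 4. General systems without Gram matrices

For a general $\mathcal A$, forming $G$ may cost more than solving the system. We now give a method that uses only blocks of rows and columns of $A$.

Let $A\in\mathbb C^{m\times n}$ have full column rank, let $b=Ax^\star$, and let $k<n$. Suppose we know numbers

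$$0<\alpha\le\sigma_n(A),\qquad\beta\ge\sigma_{k+1}(A),\qquad\Gamma\ge\max\{2,\sigma_1(A)/\alpha\}.\tag{4.1}$$

Put $\kappa=\beta/\alpha$ and $\Lambda=\log_2(\Gamma/\varepsilon)$, where $0<\varepsilon<1$. On $\mathbb C^{n+m}$, partitioned into $q$ blocks, define
$$H=\frac1\beta\begin{bmatrix}0&A^H\\-A&0\end{bmatrix},\qquad M=I+H,\qquad z^\star=\begin{bmatrix}x^\star\\0\end{bmatrix},\qquad g=Hz^\star=\frac1\beta\begin{bmatrix}0\\-b\end{bmatrix}.$$
Since $H$ is skew-Hermitian, $\operatorname{Re}(y^HMy)=\|y\|^2$. Thus Galerkin solutions exist and are unique, and $\|M^{-1}\|\le1$.

The procedure $\mathrm{Halve}(c)$ runs Algorithm 1 on $My=c$. It returns $\bar y_t$ at the end of the first iteration with $\omega_t\ge4q^2/\|c\|^2$, or $y_t$ if $r_t=0$ occurs first. By Lemma 3.1, its output has residual norm at most $\|c\|/2$. The first call starts from $V_0=\{0\}$. *Every later call starts from the final subspace of the preceding call.*

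The outer iteration is the standard proximal point method with averaging and restarts; see, for example, [20].

> **Algorithm 2** (one general subsystem)
>
> Put $x=0$, $R=\|b\|/\alpha$ and $J=\lceil8\kappa\rceil$. Repeat $\lceil\Lambda\rceil$ times:
>
> 1. Put $z^0=(x,0)$.
> 2. For $j=1,\dots,J$, start from $z^j=z^{j-1}$. While the defect $e^j=z^{j-1}+g-Mz^j$ has norm greater than $R/J$, replace $z^j$ by $z^j+\mathrm{Halve}(e^j)$.
> 3. Replace $x$ by the first $n$ coordinates of $\bar z=J^{-1}\sum_{j=1}^Jz^j$, and replace $R$ by $R/2$.
>
> **Output:** $x$.

For a subspace $V$ with orthonormal basis $U$, put $\Delta(V)=|\det(U^HMU)|$, with $\Delta(\{0\})=1$.

**Lemma 4.1.** *Every completed iteration of Algorithm 1 with $M=I+H$ satisfies*
$$\Delta(V_{t+1})\ge\max\{1,\sqrt{\rho_t}/\|c\|\}\,\Delta(V_t).$$

*Proof.* Let $V'=V+\mathrm{span}\{e\}$, where $e\perp V$ is a unit vector. There is a unique $w\in e+V$ with $Mw\perp V$. The Schur complement formula gives $\Delta(V')=|D|\,\Delta(V)$, where
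$$D=e^HMw=w^HMw,\qquad |D|\ge\operatorname{Re}D=\|w\|^2\ge1.$$
In particular, $\Delta$ does not decrease when the subspace grows.

Now take $V=V_t$, and let $e$ be the normalized component of $d_t$ orthogonal to $V_t$. This component is nonzero, and $e^Hr_t\ge\sqrt{\rho_t}$, because $d_t^Hr_t=\rho_t$ and $r_t\perp V_t$. The Galerkin solution on $V'$ is $y'=y_t+(e^Hr_t/D)\,w$.

Every Galerkin solution $y$ satisfies $\|y\|^2=\operatorname{Re}(y^Hc)$, that is, $\|y-c/2\|=\|c\|/2$. Hence
$$\|c\|\ge\|y'-y_t\|\ge\sqrt{\rho_t}/|D|.$$
The claim follows from $V'\subseteq V_{t+1}$. ∎

**Theorem 4.1.** *The output of Algorithm 2 satisfies $\|x-x^\star\|\le\varepsilon\|x^\star\|$. The algorithm makes $C=O(\kappa\Lambda^2)$ calls to $\mathrm{Halve}$, and these calls complete at most*
$$128\,q^2C+2k\log_2\Gamma$$
*iterations in total.*

*Proof.* We first count iterations. Call an iteration steep if $\sqrt{\rho_t}>4\|c\|$, where $c$ is the argument of the current call. Every other iteration adds at least $1/(16\|c\|^2)$ to $\omega_t$. A call therefore contains at most $64q^2$ iterations that are not steep.

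Suppose that $T$ iterations, $F$ of them steep, have been completed during $C$ calls. The current subspace has dimension at most $2T$. The singular values of $M$ are the numbers $(1+\sigma_j(A)^2/\beta^2)^{1/2}$, each taken twice, together with $m-n$ ones. At most $2k$ of them exceed $\sqrt2$, and none exceeds $\sqrt2\,\Gamma$. Lemmas 4.1 and 2.1 give
$$4^F\le2^T\Gamma^{2k}.$$
Hence $T\le2(T-F)+2k\log_2\Gamma\le128q^2C+2k\log_2\Gamma$. In particular, every call terminates.

Next, suppose that $\|x-x^\star\|\le R$ at the start of a cycle. This is true for the first cycle. The accepted vectors satisfy
$$M(z^j-z^\star)=z^{j-1}-z^\star-e^j,\qquad\|e^j\|\le R/J.$$
Since $\|M^{-1}\|\le1$, we have $\|z^j-z^\star\|\le2R$ for all $j\le J$. Summing the identity over $j$ gives
$$J\,H(\bar z-z^\star)=z^0-z^J-\sum_{j=1}^Je^j,$$
whose right side has norm at most $4R$. The new vector $x$ therefore satisfies
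$$\|x-x^\star\|\le\frac{\|A(x-x^\star)\|}{\alpha}\le\kappa\|H(\bar z-z^\star)\|\le\frac{4\kappa R}J\le\frac R2.$$
Initially $R\le\Gamma\|x^\star\|$, so $\lceil\Lambda\rceil$ cycles give the stated accuracy.

Finally, the initial defect at step $j$ is $H(z^\star-z^{j-1})$. Its norm is at most $2R\sigma_1(A)/\beta\le18\Gamma R/J$. Each step thus makes at most $\lceil\log_2(18\Gamma)\rceil$ calls, and $C=O(\kappa\Lambda^2)$. ∎

## 5. Common and different indices

We now show that the bound of Theorem 3.1 requires different indices in different subsystems.

Let $q\ge2$ and $k\ge200$. Partition $\{1,\dots,n\}$ into $q$ blocks, each of size at least $k$. Let $\mathfrak C$ be the class of T-SPD tensors in $\mathbb K_l^{n\times n}$ for which every Fourier slice has all eigenvalues in $[1,1000k^5]$ and at most $k$ eigenvalues above $4$.

An algorithm is given $\mathcal B$ and learns about $\mathcal A$ only through queries $\mathcal U\mapsto\mathcal A*\mathcal U$, with $\mathcal U\in\mathbb K_l^{n\times1}$. Any preprocessing of $\mathcal A$ must also use such queries. We distinguish two kinds.

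- In a *separate query*, each Fourier slice of $\mathcal U$ is supported in one block, which may depend on the slice.
- In a *common query*, the block is the same for all slices.

Let $T_{\rm sep}$ and $T_{\rm com}$ be the smallest query budgets with which an adaptive, possibly randomized, algorithm guarantees

$$\mathbf E\,\|\mathcal X-\mathcal X^\star\|^2_{F(\mathcal A)}\le10^{-4}\,\|\mathcal X^\star\|^2_{F(\mathcal A)}\tag{5.1}$$

for all $\mathcal A\in\mathfrak C$ and all $\mathcal B$.

The lower bounds use Wishart matrices. Their stability under adaptive queries was introduced as a lower-bound tool by Braverman, Hazan, Simchowitz and Woodworth [21].

**Lemma 5.1.** *Let $W=X^TX$, where $X$ is a $k\times k$ real standard Gaussian matrix. Let $c$ be a fixed real unit vector and $1\le t\le k-2$. If $y\in\mathbb R^k$ is computed from at most $t-1$ adaptive products of $W$ with real vectors, then*
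$$\mathbf E\max\{0,\,2c^Ty-y^TWy\}\le\frac t{k-t-1}.$$

*Proof.* Condition on the algorithm's own randomness, and treat $y$ as one more query. After orthogonalizing and padding, there are exactly $t$ orthonormal queries. Let $V_s$ be the span of the first $s$ queries. Let $c_s\in V_s^\perp$ be the Galerkin residual of $Wy=c$ on $V_s$, and put
$$\phi_s=\max_{v\in V_s}(2c^Tv-v^TWv)\ge0.$$
It suffices to bound $\mathbf E\phi_t$.

Let $W_s$ be the Schur complement of $W$ on $V_s^\perp$. We claim that, given the first $s$ answers, $W_s$ is a square Wishart matrix of order $\nu=k-s$. This holds for $s=0$. If it holds for $s$, let $v$ be the next query. Given the past, learning $Wv$ is equivalent to learning $W_sv$. In an orthonormal basis beginning with $v$, Bartlett's decomposition reads
$$W_s=\begin{bmatrix}a&\sqrt a\,\xi^T\\ \sqrt a\,\xi&\xi\xi^T+W_{s+1}\end{bmatrix}.$$
Here $a\sim\chi^2_\nu$, $\xi\sim N(0,I_{\nu-1})$ and the square Wishart matrix $W_{s+1}$ are independent. This proves the claim for $s+1$.

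Write $c_s=(\theta,c')$ in this basis. One elimination step gives
$$\phi_{s+1}-\phi_s=\theta^2/a,\qquad c_{s+1}=c'-\theta\xi/\sqrt a.$$
Since $\mathbf E(1/a)=1/(\nu-2)$, we get $\mathbf E\|c_{s+1}\|^2\le\frac{\nu-1}{\nu-2}\mathbf E\|c_s\|^2$. Thus $\mathbf E\|c_s\|^2\le(k-1)/(k-s-1)$, and
$$\mathbf E\phi_t\le\sum_{s=0}^{t-1}\frac{k-1}{(k-s-1)(k-s-2)}=\frac t{k-t-1}.\qquad∎$$

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that*
$$c_1(q+k)\le T_{\rm sep}\le c_2(q+k\log k),$$
$$c_1\big(q+k\min\{l,q\}\big)\le T_{\rm com}\le c_2\big(q+k\min\{l,q\}\log k\big).$$
*Both upper bounds are attained by deterministic algorithms.*

*Proof.* *Upper bounds.* Apply ATSP-M with $\mathcal Q=\mathcal A$ and the default start. Each iteration takes two separate queries, and Theorem 3.1 gives the bound on $T_{\rm sep}$.

For common queries, apply Algorithm 1 to the real matrix $\mathrm{bcirc}(\mathcal A)$, where block $i$ consists of all entries of the tubes in block $i$. Its block products are common queries. Its eigenvalues lie in $[1,1000k^5]$, and at most $lk$ exceed $4$. So $O(q+lk\log k)$ queries suffice. Alternatively, run CG in all subsystems simultaneously. This takes $k+O(1)$ iterations [6], each of $q$ common queries. The smaller of the two counts gives the bound on $T_{\rm com}$.

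*The term $q$.* Mark one coordinate in each block. Let $\widehat{\mathcal A}_{(1)}$ be diagonal, with independent entries uniform on $\{1,4\}$ at the marked coordinates and ones elsewhere. Let $\widehat{\mathcal B}_{(1)}$ be the indicator of the marked coordinates. All other subsystems have the identity matrix and a zero right side.

A query of either kind reveals at most one marked entry. An unrevealed entry $a$ contributes a conditional expected squared error of at least
$$\min_y\mathbf E\big[a|y-1/a|^2\big]=\tfrac58-\tfrac25=\tfrac9{40}.$$
The solution of the first subsystem has squared energy norm at most $q$. Hence $q/2$ queries cannot achieve (5.1).

*The term containing $k$.* Let $W$ be as in Lemma 5.1, and let $\Omega$ be the event
$$\operatorname{tr}W\le10k^2,\qquad\max_j(W^{-1})_{jj}\le100k^2,\qquad\tfrac14\le(W^{-1})_{11}\le100.$$
We have $\mathbf E\operatorname{tr}W=k^2$, and each $1/(W^{-1})_{jj}$ has the law $\chi_1^2$. The three conditions therefore fail with probabilities at most $0.1$, $0.08$ and $0.13$. Thus $\mathbf P(\Omega)\ge2/3$. On $\Omega$, the spectrum of $W$ lies in $[\eta,10k^2]$, where $\eta=1/(100k^3)$.

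Let $L=\min\{l',q\}$. Take independent copies $W^{(1)},\dots,W^{(L)}$ of $W$ conditioned on $\Omega$. For $f\le L$, let subsystem $f$ have the matrix $W^{(f)}$ on $k$ fixed coordinates of block $f$, and $\eta I$ on all other coordinates. Its right side $c$ is the unit vector at the first of those $k$ coordinates. For $L<f\le l'$, take the matrix $\eta I$ and a zero right side. Complete the tensor by conjugation. After division by $\eta$ it belongs to $\mathfrak C$, and this scaling does not affect relative errors.

Suppose an algorithm makes at most $kL/800$ common queries. Let $n_f$ be the number made in block $f$. Then $n_f\le k/400$ for at least $L/2$ of the indices $f\le L$.

Fix $f\le L$ and condition on the other Wishart matrices. Only queries in block $f$ depend on $W^{(f)}$, and each gives at most two real products with it. Let $y$ be the real part of the output of subsystem $f$ on the $k$ chosen coordinates, and put $\phi=2c^Ty-y^TW^{(f)}y$.

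Stop the algorithm if it tries to exceed $k/400$ queries in block $f$, and apply Lemma 5.1 with $t=\lfloor k/100\rfloor$. This is allowed because $k/200+1\le k/100$. For an unconditioned Wishart matrix, the lemma gives the bound $1/98$. Markov's inequality and $\mathbf P(\Omega)\ge2/3$ then give
$$\mathbf P\big(n_f\le k/400\ \text{ and }\ \phi\ge1/8\big)\le\frac32\cdot\frac8{98}<\frac18.$$

If $\phi<1/8$, the squared energy error of subsystem $f$ is at least $c^T(W^{(f)})^{-1}c-\phi\ge1/8$. The expected sum of the squared errors is therefore at least
$$\frac18\Big(\frac L2-\frac L8\Big)=\frac{3L}{64}.$$
The squared energy norms of the solutions, conjugate subsystems included, sum to at most $200L$. As $3/12800>10^{-4}$, this contradicts (5.1). Hence $T_{\rm com}>kL/800$, and $L\ge\min\{l,q\}/2$.

The same construction with $L=1$ applies to separate queries and gives $T_{\rm sep}>k/800$. ∎

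**Remark 5.1.** For $l=q=k$, different indices need $O(k\log k)$ queries, while a common index needs $\Omega(k^2)$. More generally, when $l\ge q$, no method with a common index improves on CG over the class $\mathfrak C$ by more than a constant factor. In this query model, the gain suggested in [3] is therefore real, and ATSP-M attains it up to a logarithm.

## 6. Implementation and computation complexity

Suppose that the Hermitian part of $M$ is positive definite, as it is in both applications below. Store an orthonormal basis $U$ of $V_t$, the product $MU$, and an LU factorization of $U^HMU$. The factorization exists because all leading principal submatrices are nonsingular.

Adding a direction requires one block product, one Gram–Schmidt step and one bordering step of the factorization. Apart from the block product, this takes $O(N(1+\dim V_t))$ operations. So does the computation of $y_t$, $r_t$, $h_t$ and $\bar y_t$.

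To choose the blocks, scan the columns of $M$ and close a block as soon as it holds at least $\mathrm{nnz}(M)/q$ nonzeros. This gives at most $q$ blocks, each with at most $\mathrm{nnz}(M)/q+N$ nonzeros. If the dimension never exceeds $d\ge1$, then $T$ iterations cost

$$O\big(T\,\mathrm{nnz}(M)/q+TNd\big).\tag{6.1}$$

Let $\zeta$ be the number of nonzero tubes of $\mathcal A$. Every Fourier slice has at most $\zeta$ nonzeros, and $\zeta=\mathrm{nnz}(A)$ when $l=1$. The counts below omit the initial and final transforms, which take $O((\zeta+m+n)\,l\log(2l))$ operations.

**Theorem 6.1.** *Let $\mathcal A$ be T-SPD, $n\ge2$ and $0<\varepsilon\le1/2$. Suppose we are given $k<n$ and $\kappa$ such that $\lambda_{k+1}/\lambda_n\le\kappa$ in every Fourier slice. Then a deterministic algorithm computes a real $\mathcal X$ with $\|\mathcal X-\mathcal X^\star\|_{F(\mathcal A)}\le\varepsilon\|\mathcal X^\star\|_{F(\mathcal A)}$ in*
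$$O\Big(l\big(\zeta\sqrt\kappa\log(1/\varepsilon)+nk^2\log^2n\big)\Big)$$
*operations.*

*Proof.* Put $s=\lceil\sqrt\kappa\rceil\lceil\ln(1/\varepsilon)\rceil$ and $K=\lceil k\log_2n\rceil$. If $K\le s$, then CG needs $O(k+s)=O(s)$ iterations in each subsystem [6], which is enough.

Otherwise, put $q=\lceil K/s\rceil\le2K/s$. Run ATSP-M with $\mathcal Q=\mathcal A$, the blocks chosen above, and the $k$-pivot start. The start costs $O(nk^2)$ per subsystem. By Theorem 3.1, $T=K+4qs\le9K$ iterations suffice, and the dimension is at most $k+2T=O(K)$. By (6.1), each subsystem costs
$$O(K\zeta/q+nK^2)=O(s\zeta+nK^2).\qquad∎$$

**Remark 6.1.** For a dense matrix with $k=O(\sqrt n/\log n)$, the cost is $O(n^2\sqrt\kappa\log(1/\varepsilon))$, with no further logarithms and no dependence on $\lambda_1,\dots,\lambda_k$. This is the CG bound for a matrix with no outliers at all. For bounded $\kappa$ and fixed $\varepsilon$, it is proportional to the size of the input.

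**Theorem 6.2.** *Let (1.1) be consistent, and let every Fourier slice of $\mathcal A$ have full column rank and satisfy (4.1). If $k\ge\kappa=\beta/\alpha$, then a deterministic algorithm computes a real $\mathcal X$ with $\|\mathcal X-\mathcal X^\star\|_F\le\varepsilon\|\mathcal X^\star\|_F$ in*
$$O\Big(l\big(\zeta\sqrt{\kappa k}\,\Lambda^2+(m+n)k^2\Lambda^4\big)\Big)$$
*operations, where $\Lambda=\log_2(\Gamma/\varepsilon)$.*

*Proof.* Run Algorithm 2 in the subsystems $f\le l'$, with the blocks chosen above for $q=\lceil\sqrt{k/\kappa}\rceil$. By Theorem 4.1, the total number of iterations and the dimension are both $O(k\Lambda^2)$. Here $N=m+n$ and $\mathrm{nnz}(M)\le2\zeta+N$, so (6.1) gives the stated bound. The $O(\kappa\Lambda^2)$ evaluations of defects and initial Galerkin solutions also fit within it, because $\kappa\le\sqrt{\kappa k}$. ∎

**Remark 6.2.** For $k<\kappa$, CG on the normal equations already takes $\tilde O(\kappa)$ passes over $A$. So $\tilde O(\kappa+\sqrt{\kappa k})$ passes suffice in all cases, compared with the Krylov bound $\tilde O(\kappa+k)$.

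## 7. Conclusion

Choosing the largest block of the residual in each Fourier subsystem, and retaining two directions per iteration, makes an outlying eigenvalue cost a logarithmic number of block products. For positive definite systems, this gives a deterministic solver that matches the bound of [8] in the range covered by classical matrix multiplication. For general systems, it reduces the dependence of the number of passes on $k$ to a square root. For tensors, the block-product bound cannot be attained with a common index.

The results do not recover everything that randomization offers. The methods of [8, 9, 10, 11] allow averaged tail condition numbers, those of [7, 8, 11] reach larger $k$ through fast matrix multiplication, and randomized methods avoid the factor $\sqrt k$ for general dense systems. Whether these gains can be obtained deterministically remains open. We have not analyzed rounding errors or tested the methods numerically.

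## References

[1] M. E. Kilmer, C. D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011).

[2] A. Ma, D. Molitor, Randomized Kaczmarz for tensor linear systems, BIT Numer. Math. 62 (2022).

[3] L. Tang, Y. Yu, Y. Zhang, H. Li, Sketch-and-project methods for tensor linear systems, arXiv preprint (2022).

[4] R. M. Gower, P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015).

[5] R. M. Gower, D. Molitor, J. Moorman, D. Needell, On adaptive sketch-and-project for solving linear systems, SIAM J. Matrix Anal. Appl. 42 (2021).

[6] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986).

[7] M. Dereziński, J. Yang, Solving dense linear systems faster than via preconditioning, STOC 2024.

[8] M. Dereziński, D. LeJeune, D. Needell, E. Rebrova, Fine-grained analysis and faster algorithms for iteratively solving linear systems, arXiv:2405.05818.

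[9] M. Dereziński, D. Needell, E. Rebrova, J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv preprint (2025).

[10] J. Lok, E. Rebrova, Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations, arXiv:2506.09394.

[11] M. Dereziński, A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, arXiv:2507.11724.

[12] J. J. Brust, M. A. Saunders, PLSS: a projected linear systems solver, SIAM J. Sci. Comput. 45 (2023).

[13] R. Bridson, C. Greif, A multipreconditioned conjugate gradient algorithm, SIAM J. Matrix Anal. Appl. 27 (2006).

[14] N. Spillane, An adaptive multipreconditioned conjugate gradient algorithm, SIAM J. Sci. Comput. 38 (2016).

[15] L. Zhou, H. F. Walker, Residual smoothing techniques for iterative methods, SIAM J. Sci. Comput. 15 (1994).

[16] S. U. Stich, J.-B. Cordonnier, M. Jaggi, Sparsified SGD with memory, NeurIPS 2018.

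[17] H. Lu, R. M. Freund, V. Mirrokni, Accelerating greedy coordinate descent methods, ICML 2018.

[18] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013).

[19] I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with fewer matrix-vector products, FOCS 2025.

[20] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023).

[21] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT 2020.
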